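# A SHORT PROOF OF WATANABE'S CONVERGENCE THEOREM FOR PATTERN CLASSIFICATION WITH A DEPENDENT TRAINING SEQUENCE

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

We study how to learn the Bayes discriminant function from correctly labelled patterns that need be neither independent nor identically distributed. Watanabe [9, Theorem 1] proved that the mean integrated square error of a recursive kernel estimate tends to zero, for suitable kernels and bandwidths. He assumed that the marginal densities are uniformly bounded, uniformly continuous and uniformly convergent, and that the conditional densities given the remote past approach them uniformly. We give a short, self-contained proof of this theorem.

The estimate goes back to Wolverton and Wagner [10] and Yamato [11]. Its mean square error is usually analysed by separating bias from variance; see [2] for independent observations and [6] for stationary dependent ones. The proof in [9], the only earlier proof of this theorem known to me, also takes that route. It uses two lemmas for the bias, with a three-term truncation estimate for the kernel, and two for the variance. Another approach to kernel estimates under dependence uses limit theorems for Hilbert space valued mixingales [1], [4].

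Here we do not separate bias from variance, and we quote no probabilistic limit theorem. We centre every summand at the function to be estimated. The centred summands have $L^1$ norm at most 2, so the single inequality $\int fg\le\|f\|_1\|g\|_\infty$ bounds all their inner products. All of these are $o(n)$, and all but $O(n)$ of them have expectation at most $\varepsilon$. This proves the theorem. The argument needs neither the tail condition on the kernel in [9] nor any bound on the dependence at short lags.

There are five sections. Section 2 fixes the model and the assumptions. Section 3 proves the theorem and then recovers, under their additional hypotheses, the results of [9] on rates and misclassification. Section 4 contains two examples, and Section 5 credits the ideas used.

## § 2. The formulation of the problem and Assumptions.

Let $(X_n,\Theta_n)$, $n\ge1$, be random pairs with values in $R^N\times\{\theta_1,\theta_2\}$, and let $\mathcal F_i$ be the $\sigma$-field generated by the first $i$ pairs. As in [9], the $n$-th pair has a density $p^{(n)}(x,\theta)$. For $i<j$, the $j$-th pair also has a conditional density $p^{(j|i)}(x,\theta)$ given the first $i$ pairs, whose values we suppress in the notation. Put

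$$D^{(n)}=p^{(n)}(\cdot,\theta_1)-p^{(n)}(\cdot,\theta_2),\qquad D^{(j|i)}=p^{(j|i)}(\cdot,\theta_1)-p^{(j|i)}(\cdot,\theta_2).$$

The Bayes rule at time $n$ chooses $\theta_1$ exactly when $D^{(n)}(x)\ge0$. The problem is to estimate $D^{(n)}$ from the first $n$ pairs. We keep the numbering of the hypotheses in [9].

**ASSUMPTION 1.** There is a constant $P_0$ with $p^{(n)}(x,\theta)\le P_0$ for all $n,x,\theta$.

**ASSUMPTION 2.** The numbers $H_{n,m}=\sup_{x,\theta}|p^{(n)}(x,\theta)-p^{(m)}(x,\theta)|$ tend to $0$ as $n,m\to\infty$.

**ASSUMPTION 3.** The numbers

$$G_{k,m}=\sup|p^{(m+k|m)}(x,\theta)-p^{(m+k)}(x,\theta)|$$

tend to $0$ as $k,m\to\infty$. The supremum is over $x$, $\theta$ and the values of the first $m$ pairs.

**ASSUMPTION 4.** Every function $p^{(n)}(\cdot,\theta_r)$, $r=1,2$, is uniformly continuous.

**ASSUMPTION 5** (used only for rates)**.** Every function $p^{(n)}(\cdot,\theta_r)$ is Lipschitz, with a constant $C_r$ independent of $n$.

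Double limits are taken as the smaller index tends to infinity. In particular, $G_{k,m}$ may be infinite when $k$ or $m$ is small.

The definitions and Assumption 1 give

$$\|D^{(n)}\|_1\le1,\qquad \|D^{(n)}\|_\infty\le P_0, \tag{2.1}$$

$$\|D^{(j)}-D^{(n)}\|_\infty\le2H_{j,n},\qquad \|D^{(j|i)}-D^{(j)}\|_\infty\le2G_{j-i,i}. \tag{2.2}$$

**REMARK.** The transcription of [9] available to me omits the conditioning in Assumption 3 and the exponent $N$ in (S3) below. I state both as they are used in that paper (see its Lemma 4 and Example 1). Example 2 shows that the theorem would be false with either omission.

## § 3. Main results.

Integrals are over $R^N$ unless otherwise indicated, $\mu$ is Lebesgue measure, and $*$ denotes convolution. The conditions on the measurable kernel $K$ and the positive bandwidths $h_n$ are

$$\text{(K1)}\ \ K\ge0,\qquad \text{(K2)}\ \ K_0=\sup K<\infty,\qquad \text{(K3)}\ \ \int K=1,$$

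$$\text{(S1)}\ \ 1\ge h_1\ge h_2\ge\cdots,\qquad \text{(S2)}\ \ h_n\to0,\qquad \text{(S3)}\ \ nh_n^N\to\infty .$$

We do not impose the tail condition (K4) of [9].

Put $\kappa_j(x)=h_j^{-N}K(x/h_j)$. This is a probability density, so convolution with $\kappa_j$ does not increase the supremum norm. For bounded, uniformly continuous $f$, a change of variable gives

$$\|\kappa_j*f-f\|_\infty\le\int K(z)\,\|f(\cdot-h_jz)-f\|_\infty\,dz. \tag{3.1}$$

**LEARNING ALGORITHM.** Let $\rho_j=1$ if $\Theta_j=\theta_1$, and $\rho_j=-1$ otherwise. Starting from $D_0=0$, set $D_n=D_{n-1}+n^{-1}\{\rho_n\kappa_n(\cdot-X_n)-D_{n-1}\}$. Equivalently,

$$D_n(x)=\frac1n\sum_{j=1}^n\rho_j\,\kappa_j(x-X_j).$$

For fixed $n$ and $1\le i,j\le n$, write

$$W_j=\rho_j\kappa_j(\cdot-X_j)-D^{(n)},\qquad c_{ij}=c_{ji}=E\int W_iW_j\,dx .$$

Expanding the square, we find that the mean integrated square error is

$$I_n:=E\int\bigl(D_n-D^{(n)}\bigr)^2dx=\frac1{n^2}\sum_{i,j=1}^nc_{ij}. \tag{3.2}$$

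**LEMMA.** *Suppose that Assumption 1, (K1)–(K3) and (S1) hold. Put $M_n=K_0h_n^{-N}+P_0$ and $e_{j,n}=\|\kappa_j*D^{(j)}-D^{(n)}\|_\infty$. Then*

$$c_{ij}\le2M_n\qquad(i,j\le n), \tag{3.3}$$

$$c_{ij}\le4G_{j-i,i}+2e_{j,n}\qquad(i<j\le n). \tag{3.4}$$

**PROOF.** By (2.1) and (S1), we always have $\|W_i\|_1\le2$ and $\|W_j\|_\infty\le M_n$. This gives (3.3) and justifies Fubini's theorem below.

For $i<j$, the variable $W_i(x)$ is $\mathcal F_i$-measurable. Conditioning on $\mathcal F_i$ therefore gives

$$c_{ij}=E\int W_i\cdot\bigl(\kappa_j*D^{(j|i)}-D^{(n)}\bigr)\,dx. \tag{3.5}$$

By (2.2), the second factor has supremum norm at most $2G_{j-i,i}+e_{j,n}$. Since $\|W_i\|_1\le2$, we obtain (3.4). ∎

**THEOREM 1.** *Under Assumptions 1–4, (K1)–(K3) and (S1)–(S3),*

$$\lim_{n\to\infty}E\int\bigl(D_n(x)-D^{(n)}(x)\bigr)^2dx=0 .$$

**PROOF.** By Assumptions 1, 2 and 4, $D^{(n)}$ converges uniformly to a bounded, uniformly continuous function $D$. Hence

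$$e_{j,n}\le\|D^{(j)}-D\|_\infty+\|\kappa_j*D-D\|_\infty+\|D-D^{(n)}\|_\infty\longrightarrow0\qquad(j,n\to\infty),$$

where the middle term tends to $0$ by (3.1), (S2) and dominated convergence.

Let $\varepsilon>0$. By (3.4) and Assumption 3, there is an integer $L$, independent of $n$, such that $c_{ij}\le\varepsilon$ whenever $\min(i,j)\ge L$ and $|i-j|\ge L$. Each of these two conditions fails for at most $2Ln$ pairs $(i,j)$. Applying (3.3) to those pairs, we get from (3.2)

$$I_n\le\varepsilon+8L\,\frac{M_n}{n}.$$

By (S3), $M_n/n\to0$. Thus $\limsup I_n\le\varepsilon$ for every $\varepsilon>0$. ∎

The proof of the main theorem is now complete. The rest of this section gives supplements.

**REMARK.** *Theorem 1 remains true without Assumption 4.* The uniform limit $D$ still exists, and it is integrable by Fatou's lemma. Separate the non-random term $\kappa_j*D-D$ from the second factor in (3.5). Since $|EW_i(x)|\le2P_0$, we obtain

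$$c_{ij}\le4G_{j-i,i}+2\|D^{(j)}-D\|_\infty+2\|D-D^{(n)}\|_\infty+2P_0\|\kappa_j*D-D\|_1 .$$

The last norm is at most $\int K(z)\|D(\cdot-h_jz)-D\|_1\,dz$. This tends to $0$ by continuity of translation in $L^1$ and dominated convergence. The count of pairs is unchanged.

The same lemma gives the rate in [9, Theorem 2]. Put

$$b_n=\max\{h_n,(nh_n^N)^{-1}\}.$$

**THEOREM 2.** *Suppose that Assumptions 1 and 5, (K1)–(K3) and (S1) hold, and that $K_2=\int\|z\|K(z)\,dz<\infty$. Suppose also that, for some constants $H$, $G$, $0<\alpha_0<1$ and some positive integer $n_0$,*

$$kH_{k-1,k}\le Hb_k\ \ (k\ge2),\qquad \sup_mG_{k,m}\le Gb_k\ \ (k\ge1),\qquad \frac{b_k}{b_{k+1}}\le1+\frac{\alpha_0}k\ \ (k\ge n_0).$$

*Then there is a constant $C^*$ such that $I_n\le C^*b_n$ for all $n$.*

**PROOF.** Put $B_n=b_1+\dots+b_n$ and $C=(C_1+C_2)K_2$. By (3.1) and (2.2),

$$e_{j,n}\le Ch_j+2H\sum_{k=j+1}^n\frac{b_k}k,\qquad\text{so}\qquad\sum_{j=1}^ne_{j,n}\le(C+2H)B_n .$$

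Also $\sum_{i<j\le n}G_{j-i,i}\le GnB_n$. Using (3.3) on the diagonal of (3.2) and (3.4) elsewhere, we get

$$I_n\le\frac{2M_n}n+(8G+4C+8H)\frac{B_n}n. \tag{3.6}$$

Since $nb_n\ge h_n^{-N}\ge1$, we have $M_n\le(K_0+P_0)nb_n$. The last hypothesis can be rewritten as

$$(1-\alpha_0)b_{k+1}\le(k+1)b_{k+1}-kb_k\qquad(k\ge n_0).$$

Summing, and using $nb_n\ge1$ again, gives for every $n$

$$B_n\le B_{n_0}+\frac{nb_n}{1-\alpha_0}\le\Bigl(B_{n_0}+\frac1{1-\alpha_0}\Bigr)nb_n.$$

Substituting these two bounds in (3.6) proves the assertion. ∎

Finally we recover [9, Theorems 3 and 4]. The error probability of a discriminant function $d$ at time $n$ is

$$R_n(d)=\int_{\{d<0\}}p^{(n)}(x,\theta_1)\,dx+\int_{\{d\ge0\}}p^{(n)}(x,\theta_2)\,dx .$$

Put $\Delta_n=R_n(D_n)-R_n(D^{(n)})$.

**THEOREM 3.** (i) *Assume the hypotheses of Theorem 1. Suppose that for each $\varepsilon>0$ there are measurable sets $S_n$ with $\sup_n\mu(S_n)<\infty$ and $\Pr(X_n\notin S_n)\le\varepsilon$ for all $n$. Then $E|\Delta_n|\to0$.*

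(ii) *Assume the hypotheses of Theorem 2. Suppose that $\mu\{x:p^{(n)}(x,\theta_r)\ne0\}\le M$ for all $n$ and $r=1,2$. Then $E|\Delta_n|\le(2MC^*b_n)^{1/2}$.*

**PROOF.** Let $A$ be the set on which $D_n$ and $D^{(n)}$ lead to different decisions. Then $\Delta_n=\int_A|D^{(n)}|\,dx$, and $|D^{(n)}|\le|D_n-D^{(n)}|$ on $A$. For a non-random set $S$ of finite measure, split $A$ into $A\cap S$ and $A\setminus S$. Schwarz's inequality gives

$$E|\Delta_n|\le\bigl(\mu(S)I_n\bigr)^{1/2}+\Pr(X_n\notin S).$$

For (i), take $S=S_n$, let $n\to\infty$, and then let $\varepsilon\to0$. For (ii), take for $S$ the union of the two sets in the hypothesis. ∎

## § 4. Examples.

In both examples $K$ satisfies (K1)–(K3), and $\varphi$ is the standard normal density.

**EXAMPLE 1.** The dependence coefficients at short lags can be unbounded under Assumptions 1–4.

Let $N=1$. Let $(Z_{2l-1},Z_{2l})$, $l\ge1$, be independent Gaussian pairs with standard normal coordinates and correlations $(1-4^{-l})^{1/2}$. Let the labels $\rho_n$ be independent fair signs, independent of the $Z$'s, and put $X_n=Z_n+\rho_n$.

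The marginal densities are $\frac12\varphi(x\mp1)$ for every $n$, and $G_{k,m}=0$ for $k\ge2$. Theorem 1 therefore applies for any bandwidths satisfying (S1)–(S3). However, the conditional standard deviation of $Z_{2l}$ given $\mathcal F_{2l-1}$ is $2^{-l}$, so

$$G_{1,2l-1}\ge\tfrac12(2^l-1)\varphi(0).$$

Consequently $n^{-2}\sum_{k,m\le n}G_{k,m}\to\infty$. The variance estimate in the proof of [9, Lemma 5] uses this average and gives no information here. Our proof covers the case because it applies (3.3) at short lags.

**EXAMPLE 2.** We justify the two readings adopted in § 2.

(a) *The condition $nh_n\to\infty$ cannot replace (S3) when $N\ge2$.* Take independent, identically distributed pairs satisfying Assumptions 1 and 4, and let $h_n=n^{-1/N}$. Since $\int(\kappa_j*D^{(1)})^2\le P_0$,

$$I_n\ge\int\operatorname{Var}D_n(x)\,dx\ge\frac1{n^2}\sum_{j=1}^n\Bigl(j\int K^2-P_0\Bigr)\longrightarrow\frac12\int K^2>0.$$

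(b) *A condition on the marginals alone cannot replace Assumption 3.* Let $N=1$, assume (S1)–(S3), and let the $X_n$ be independent with density $\varphi$. Let all the $\rho_n$ equal a single fair sign, independent of the patterns. The marginals do not depend on $n$, and $D^{(n)}=0$. Theorem 1, applied to the same patterns with the constant label $\theta_1$, gives $E\|\rho_1D_n-\varphi\|_2^2\to0$. Hence $I_n\to\int\varphi^2>0$.

## § 5. Acknowledgement.

Apart from the removal of some hypotheses, the theorems are Watanabe's [9]. The ingredients of the proof are also known.

- Conditioning followed by an $L^1$–$L^\infty$ bound is applied to covariances in [9, Lemma 4].
- Splitting pairs of indices into near and distant ones is the classical argument for S. N. Bernstein's weak law of large numbers. See [5] for a related weak law.
- Inequality (3.1) is the usual estimate for an approximate identity; compare [8].
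- Norkin and Kirilyuk [7] also expand the squared error about a moving target. They do so in a pointwise recursion for independent observations.
- The proof of Theorem 3 is the standard comparison for plug-in rules [3], [9], [10].

The contribution of this note is the observation that, after centring at $D^{(n)}$, one estimate handles dependence, drift and smoothing together.
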